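\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{\it Theorem}
\newtheorem{definition}{\it Definition}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}
\newtheorem{example}{\it Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cf}{C_{\mathrm{f}}}
\newcommand{\Co}{C_{\mathrm{o}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\be}{\mathbf{e}}
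\newcommand{\bj}{\mathbf{j}}
\newcommand{\msg}{\mathbf{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{The Largest Feedback Gain of Parallel Channels with Arbitrary Additive Noise: Closed-Loop versus Open-Loop Power Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In this paper, we determine how much noiseless feedback can increase the capacity of $n$ parallel additive noise channels under a per-codeword power constraint. The noise is arbitrary. It need not be Gaussian, stationary or ergodic, and it may be dependent across time and across channels. We prove that the feedback capacity $\Cf$ and the open-loop capacity $\Co$, in nats, satisfy $(1-e^{-2\Cf/n})^2\le 1-e^{-2\Co/n}$. Conversely, every finite pair with $0\le\Co\le\Cf$ that obeys this inequality is a limit of capacity pairs of stationary ergodic noises, on which the feedback rate is reached by a first-order Kalman filter and an outer code. In particular, the half-bit bound that Cover and Pombra proved for Gaussian noise holds for every additive noise, whereas the factor of two of Pinsker and Ebert gives way to a square-root law with a sharp constant.
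\end{abstract}

\section{Introduction}

How much feedback can add to the capacity of a channel with memory is one of the oldest questions about feedback. For a power-constrained additive colored Gaussian noise (ACGN) channel there are two classical answers: feedback at most doubles the capacity, as shown by Pinsker and Ebert (see \cite{ebert,coverpombra}), and it adds at most half a bit, as shown by Cover and Pombra \cite{coverpombra}. The Gaussian feedback capacity itself has since been studied in depth; see \cite{kimMA,kim,sabag,fay} and the references given there. For parallel ACGN channels, Fang and Zhu \cite{fangzhu} used a Kalman filter to build power allocation policies with feedback. They suggested that such closed-loop policies may be more robust than open-loop water-filling, and left the comparison open.

Much less is known once the noise is not Gaussian. The classical proofs compare determinants of covariance matrices, which then no longer describe the entropies. Bounds of Ihara's type \cite{ihara} carry the divergence of the noise from a Gaussian law, which can be arbitrarily large. Feedback also acquires a second use, since the encoder can learn when and where the noise is weak and move its power there, as in power control for fading channels \cite{goldsmith}. Without feedback, Zamir and Erez \cite{zamir} showed that a white Gaussian input comes within half a bit per sample of the optimal mutual information for every noise. We know of no earlier counterpart of their result with feedback.

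In this paper, we settle the comparison between closed-loop and open-loop capacity for all additive noises. Let $\Cf$ and $\Co$ be the capacities, in nats, of $n$ parallel channels with and without feedback, under the same per-codeword power constraint. We prove that
\begin{equation}\label{main}
\Co\le\Cf\le\Co+\frac n2\log\left(1+\sqrt{1-e^{-2\Co/n}}\right)
\end{equation}
for every noise process (Theorem~\ref{operational}). We also prove that \eqref{main} describes exactly the closure of the set of finite pairs $(\Co,\Cf)$, even if the noise is required to be stationary and ergodic (Theorem~\ref{region}). Feedback thus never adds more than half a bit per channel, and as $\Co/n\to0$ the largest feedback capacity is asymptotic to $\sqrt{n\Co/2}$. The open-loop rate guaranteed by \eqref{main} needs no water-filling: a white Gaussian codebook with equal powers achieves it. The extremal closed-loop scheme is the first-order Kalman filter scheme of \cite{fangzhu}, which descends from \cite{sk,butman,elia}, run on a moving-average noise that we allow to be non-minimum-phase.

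Our proof exchanges the feedback input for a Gaussian input one symbol at a time, as in Lindeberg's replacement method. Each exchange is bounded by differentiating entropy along a path, a technique familiar from \cite{stam,blachman,otto}. The new step uses the orthogonality between a causal input and the score of the noise to bound the change of entropy by a distance in the hyperbolic plane. We note that the cruder half-bit estimate for mutual informations can also be derived from the differential-entropy analogue of the Ruzsa triangle inequality for dependent variables, due to Green, Manners and Tao \cite[Lemma~1.1]{gmt}. That route does not use causality and does not give \eqref{main}.

Section~II fixes the channel model and recalls the Kalman filter scheme. Section~III contains the results and their proofs. Section~IV concludes.

\section{Preliminaries}

Random variables are written in boldface, and logarithms are natural. We write $h$ for differential entropy, $I$ for mutual information and $\Id$ for an identity matrix. For a vector $\bx$, the symbols $\bx_{<j}$, $\bx_{\le j}$ and $\bx_{>j}$ denote the corresponding groups of coordinates. We use standard facts from \cite{coverthomas} freely.

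\begin{definition}
For $\alpha>0$ and $r\ge0$, let
\begin{equation}\label{psi}
\psi_\alpha(r)=\frac12\log\frac{1+\alpha\left(e^{2r}-1\right)}{1+\alpha\left(1-e^{-2r}\right)},
\end{equation}
and let $\psi_\alpha(\infty)=\infty$.
\end{definition}

This function is continuous in $(\alpha,r)$. As a function of $r$ it increases strictly from $0$ to $\infty$, and $\psi_\alpha(r)<r$ for $0<r<\infty$. For $\alpha=1$ we have $1-e^{-2\psi_1(r)}=(1-e^{-2r})^2$. Hence, for $c\ge0$,
\begin{align}
c\ge\psi_1(r)
&\iff (1-e^{-2r})^2\le1-e^{-2c}\nonumber\\
&\iff r\le c+\tfrac12\log\big(1+\sqrt{1-e^{-2c}}\big).\label{equiv}
\end{align}

\subsection{Feedback Capacity}

We study $n$ parallel channels
\begin{equation*}
\by_k=\bx_k+\bz_k\in\mathbb{R}^n,\qquad k=1,2,\ldots,
\end{equation*}
where the noise $\{\bz_k\}$ has an arbitrary known law and is independent of the message. A feedback code of length $K$ has a uniformly distributed message $\msg$, inputs $\bx_k$ that are functions of $(\msg,\by_1,\ldots,\by_{k-1})$, and a decoder that sees $\by_1,\ldots,\by_K$. In an open-loop code the inputs are functions of $\msg$ alone. As in \cite{fongtan}, we impose the per-codeword constraint
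\begin{equation}\label{power}
\sum_{k=1}^K\|\bx_k\|^2\le K\overline P
\end{equation}
for every message and every noise sequence, where $\overline P>0$. The capacities $\Cf$ and $\Co$ are the suprema of the rates, in nats per time step, at which feedback codes and open-loop codes respectively can have average error probability tending to zero as $K\to\infty$.

It is convenient to list the $N=nK$ scalar symbols of a block in order of time, breaking ties arbitrarily, and to put $P=\overline P/n$. The block is then a single equation $\by=\bx+\bz$ in $\mathbb{R}^N$.

\begin{definition}
Let $\bz\in\mathbb{R}^N$, and let $\msg$ be a random variable, not necessarily discrete, that is independent of $\bz$. An input $\bx\in\mathbb{R}^N$ is \emph{causal} if each coordinate $\bx_j$ is a measurable function of $(\msg,\bz_{<j})$.
\end{definition}

The input of a feedback code is causal. For a causal input and a fixed value of $\msg$, the map $\bz\mapsto\by$ is a bijection that preserves Lebesgue measure. Therefore
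\begin{equation}\label{entropydiff}
I(\msg;\by)=h(\by)-h(\bz)
\end{equation}
whenever the two entropies are finite.

\subsection{Kalman Filter}\label{kalman}

Take a scalar plant with pole $a>1$ and no process noise, observed in white Gaussian noise $\{\bw_k\}$ of unit variance. The steady-state Kalman filter has error variance $a^2-1$ and observer gain $a-a^{-1}$, so its error obeys
\begin{equation*}
\be_{k+1}=a^{-1}\be_k-(a-a^{-1})\bw_k.
\end{equation*}
When the channel noise is $\bw_k-\beta\bw_{k-1}$, the scheme of \cite[Example~2]{fangzhu} transmits $\bx_k=(1-\beta/a)\be_k$. The input then follows the recursion
\begin{equation}\label{recursion}
\bx_{k+1}=a^{-1}\bx_k-(a-a^{-1})(1-\beta/a)\bw_k
\end{equation}
and has power
\begin{equation}\label{Pbeta}
P=(a^2-1)(1-\beta/a)^2.
\end{equation}
Its rate is $\log a$, which Kim \cite{kimMA} showed to be the feedback capacity for $0\le\beta\le1$. We shall need the whole range $0\le\beta<a$, so Section~\ref{tight} proves what we use about this scheme.

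\section{Sharp Bounds on the Feedback Gain and Recursive Coding}

We first prove an entropy inequality for a single symbol. Summing it over a block gives a bound on mutual information, which we then turn into a bound on capacity. Finally we show that the recursion \eqref{recursion} makes both bounds tight.

\subsection{An Entropy Inequality for One Symbol}

The next proposition compares two ways of perturbing a noise sample $\bz$. One is to add an input chosen from side information $\bs$, and the other is to add an independent Gaussian variable. The effect is measured by an observer who knows only a part $\bo$ of the side information.

\begin{proposition}\label{scalar}
Let $\bx$ and $\bo$ be functions of a random variable $\bs$. Suppose that $\bx$ and $\bz$ are real and bounded, that $\E\bx^2\le P$ with $P>0$, and that $h(\bz|\bs)>-\infty$. Let $\bw$ be standard Gaussian and independent of $(\bz,\bs)$. For $t>0$, put
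\begin{align*}
W&=h(\bz+\sqrt t\,\bw\,|\,\bs)-h(\bz\,|\,\bs),\\
D&=h(\bz+\bx\,|\,\bo)-h(\bz+\sqrt t\,\bw\,|\,\bo).
\end{align*}
Then $W+2D\le d$, where $d>0$ is defined by
\begin{equation}\label{distance}
\cosh d=\cosh W+\frac Pt\sinh W.
\end{equation}
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Derivatives of entropy.}
For $0\le\tau\le1$ and $v>0$, let $\bxi=\bz+\tau\bx+\sqrt v\,\bw$ and
\begin{equation*}
F(\tau,v)=h(\bxi|\bo),\qquad G(v)=h(\bxi|\bs)-h(\bz|\bs).
\end{equation*}
The function $G$ does not depend on $\tau$, because $\bx$ is a function of $\bs$. The negative logarithmic derivatives of the densities of $\bxi$ given $\bs$ and given $\bo$, evaluated at $\bxi$, are the scores
\begin{equation*}
\brho=\frac{\E[\bw|\bxi,\bs]}{\sqrt v},\qquad
\bet=\frac{\E[\bw|\bxi,\bo]}{\sqrt v}=\E[\brho|\bxi,\bo].
\end{equation*}
The Fisher information $J(v)=\E\brho^2$ is positive, continuous and independent of $\tau$, and $\E\bet^2\le J(v)\le1/v$. We have
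\begin{equation}\label{derivs}
G'=\tfrac12J,\qquad \partial_vF=\tfrac12\E\bet^2,\qquad \partial_\tau F=\E[\bx\bet].
\end{equation}
The first two equalities are de Bruijn's identity \cite{stam}. For the third, the density $p(\xi)$ of $\bxi$ given $\bo$ satisfies $\partial_\tau p=-\partial_\xi(p\,\E[\bx|\bxi=\xi,\bo])$, and one integrates by parts. Since $\bx$ and $\bz$ are bounded, $p$ and its derivatives have Gaussian decay and $|\log p|$ grows at most quadratically. These bounds are uniform in $\bo$ and locally uniform in $(\tau,v)$, which justifies the calculation and makes the derivatives continuous.

We need two properties of $J$. First, $G(v)\downarrow0$ as $v\downarrow0$. This follows from monotone convergence and the upper semicontinuity of entropy under weak convergence with convergent second moments. Thus
\begin{equation}\label{intJ}
\int_0^tJ(v)\,\dd v=2W,
\end{equation}
and in particular $W>0$. Second,
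\begin{equation}\label{stamineq}
1/J(v)-v\ \text{ is nondecreasing in }v.
\end{equation}
This is the Blachman--Stam inequality \cite{stam,blachman} in conditional form. Indeed, if an independent $\sqrt\delta\,\bw'$ is added to $\bxi$, with $\bw'$ standard Gaussian, then for every real $\vartheta$ the new score is a conditional expectation of $\vartheta\brho+(1-\vartheta)\bw'/\sqrt\delta$. Hence $J(v+\delta)\le\vartheta^2J(v)+(1-\vartheta)^2/\delta$, and minimizing over $\vartheta$ gives \eqref{stamineq}.

\emph{Step 2: Reflecting the score.}
Because $\bx$ is a function of $\bs$,
\begin{equation}\label{orth}
\E[\bx\brho]=\E[\bx\bw]/\sqrt v=0.
\end{equation}
Since $\bet$ is an orthogonal projection of $\brho$, the reflection $\widetilde\brho=2\bet-\brho$ satisfies $\E\widetilde\brho^2=J$. Put $\Phi=2F-G$. By \eqref{derivs} and \eqref{orth},
\begin{equation*}
\partial_\tau\Phi=\E[\widetilde\brho\,\bx],\qquad
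\partial_v\Phi=\tfrac12\E[\widetilde\brho\,\brho].
\end{equation*}
We follow the path
\begin{equation*}
\tau=1-\sigma,\qquad v=t\sigma+P\sigma(1-\sigma),\qquad 0<\sigma\le1,
\end{equation*}
and write $\dot v=t+P-2P\sigma$ for the derivative of $v$. By \eqref{orth} and the Cauchy--Schwarz inequality, for every $\lambda>0$,
\begin{align*}
-\frac{\dd\Phi}{\dd\sigma}
&=\E\left[\widetilde\brho\left(\bx-\tfrac12\dot v\brho\right)\right]
\le\sqrt{J\left(P+\tfrac14\dot v^2J\right)}\\
&\le\frac P{2\lambda}+\kappa J,
\qquad\text{where }\kappa=\frac\lambda2+\frac{\dot v^2}{8\lambda}.
\end{align*}
At $\sigma=1$ we have $\Phi=2h(\bz+\sqrt t\,\bw|\bo)-W$. Near $\sigma=0$ we use $|\partial_\tau F|\le\sqrt{P/v}$ and $v\ge t\sigma$ to get
\begin{equation*}
F(1-\sigma,v)\ge F(1,v)-\sqrt{\sigma P/t}.
\end{equation*}
Since $F(1,v)\ge h(\bz+\bx|\bo)$ and $G(v)\to0$, it follows that $\liminf_{\sigma\downarrow0}\Phi\ge2h(\bz+\bx|\bo)$. Integration along the path now yields
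\begin{equation}\label{length}
W+2D\le\int_0^1\left(\frac P{2\lambda}+\kappa J(v)\right)\dd\sigma.
\end{equation}

\emph{Step 3: Comparison with a Gaussian.}
Choose
\begin{equation*}
\nu=\frac t{e^{2W}-1},\qquad \lambda^2=P\nu+\frac{(t+P)^2}4,
\end{equation*}
and let $J_0(v)=1/(\nu+v)$. We claim that replacing $J$ by $J_0$ does not decrease the right side of \eqref{length}.

By \eqref{intJ}, the integral of $J-J_0$ over $(0,t)$ is zero. So $J(v_*)=J_0(v_*)$ for some $v_*\in(0,t)$. By \eqref{stamineq}, $J\ge J_0$ on $(0,v_*]$ and $J\le J_0$ on $[v_*,\infty)$.

Let $\sigma_0=\min\{1,t/P\}$, and note that $v-t=(1-\sigma)(P\sigma-t)$. For $\sigma_0\le\sigma\le1$ we have $v\ge t$, and hence $J\le J_0$. On $(0,\sigma_0)$ the variable $v$ increases from $0$ to $t$, while $u=\dot v/(2\lambda)$ decreases and stays in $(0,1)$. Thus $\chi=\kappa/\dot v=(u+u^{-1})/4$ is an increasing function of $v$ there, and
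\begin{equation*}
\int_0^{\sigma_0}\!\kappa\,(J-J_0)\,\dd\sigma
=\int_0^t\!\big(\chi(v)-\chi(v_*)\big)(J-J_0)\,\dd v\le0.
\end{equation*}
This proves the claim.

Along the whole path, $u=\dot v/(2\lambda)$ satisfies $\lambda^2(1-u^2)=P(\nu+v)$. Consequently $P/(2\lambda)+\kappa J_0=\lambda/(\nu+v)$. Since $\dd u=-(P/\lambda)\,\dd\sigma$, we obtain
\begin{equation*}
W+2D\le\int_0^1\!\frac{\lambda\,\dd\sigma}{\nu+v}
=\artanh\frac{t+P}{2\lambda}-\artanh\frac{t-P}{2\lambda}.
\end{equation*}
The last expression is positive, and its hyperbolic cosine is
\begin{equation*}
\frac{\lambda^2-(t^2-P^2)/4}{P\sqrt{\nu(\nu+t)}}
=\frac{2\nu+t+P}{2\sqrt{\nu(\nu+t)}}.
\end{equation*}
As $e^{2W}=(\nu+t)/\nu$, this equals the right side of \eqref{distance}.
\end{IEEEproof}

Note that $d$ is the distance between the points $(\sqrt P,\sqrt\nu)$ and $(0,\sqrt{\nu+t})$ of the hyperbolic upper half-plane. In the coordinates $(\tau\sqrt P,\sqrt{\nu+v})$, the path in Step~2 is the geodesic that joins them.

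\subsection{Feedback Capacity under Arbitrary Noise}

We now pass from one symbol to a block. The next theorem makes no assumption on the noise and needs the power constraint only in the mean.

\begin{theorem}\label{block}
Let $\bz$ be any random vector in $\mathbb{R}^N$, and let $\bx$ be a causal input with $\E\|\bx\|^2\le NP$, where $P>0$. Let $\bg\sim\mathcal N(0,t\,\Id)$, $t>0$, be independent of $(\msg,\bz)$. Then
\begin{equation}\label{blockineq}
\frac1NI(\bg;\bg+\bz)\ge\psi_{t/P}\left(\frac1NI(\msg;\bx+\bz)\right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $\by=\bx+\bz$, $\bu=\bg+\bz$, $R=I(\msg;\by)/N$, $W=I(\bg;\bu)/N$ and $\alpha=t/P$. We may assume that $W<\infty$.

Suppose first that $\bx$ and $\bz$ are bounded. Then $h(\bz)=h(\bu)-NW$ is finite. For $0\le j\le N$,
\begin{equation*}
h(\by_{\le j},\bu_{>j})\ge h(\by_{\le j},\bu_{>j}|\msg)=h(\bz_{\le j},\bu_{>j})\ge h(\bz),
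\end{equation*}
so all entropies below are finite. Define
\begin{equation*}
\bs_j=(\msg,\bz_{<j},\bu_{>j}),\qquad \bo_j=(\by_{<j},\bu_{>j}).
\end{equation*}
By causality, $\bx_j$ and $\bo_j$ are functions of $\bs_j$. Also, $\bg_j$ is independent of $(\bz_j,\bs_j)$. Telescoping $h(\bz_{\le j},\bu_{>j})$ in $j$, and using that $\msg$ is independent of $(\bz,\bu)$, gives
\begin{equation*}
NW=\sum_{j=1}^N\big[h(\bu_j|\bs_j)-h(\bz_j|\bs_j)\big].
\end{equation*}
By \eqref{entropydiff}, $N(R-W)=h(\by)-h(\bu)$. Telescoping $h(\by_{\le j},\bu_{>j})$ therefore gives
\begin{equation*}
N(R-W)=\sum_{j=1}^N\big[h(\by_j|\bo_j)-h(\bu_j|\bo_j)\big].
\end{equation*}
Let $\bj$ be uniform on $\{1,\ldots,N\}$ and independent of everything else. Apply Proposition~\ref{scalar} to $\bz_{\bj}$ and $\bx_{\bj}$, with $\bs=(\bj,\bs_{\bj})$, $\bo=(\bj,\bo_{\bj})$ and $\sqrt t\,\bw=\bg_{\bj}$. The two sums show that its quantities are $W$ and $D=R-W$. Hence $2R-W\le d$.

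If $R\le W$, then \eqref{blockineq} follows from $\psi_\alpha(R)\le R$. Otherwise $2R-W>0$, and
\begin{equation*}
\cosh(2R-W)\le\cosh W+\alpha^{-1}\sinh W.
\end{equation*}
Multiplying by $2\alpha e^W$ and collecting terms, we get
\begin{equation*}
1+\alpha(e^{2R}-1)\le e^{2W}\big[1+\alpha(1-e^{-2R})\big],
\end{equation*}
which is \eqref{blockineq}.

In the general case, condition the noise on the event $\{\|\bz\|\le b\}$, whose probability $\pi_b$ tends to $1$ as $b\to\infty$. Also clip each $\bx_j$, viewed as a function of $(\msg,\bz_{<j})$, to $[-b,b]$. The new input is causal and has power at most $P/\pi_b$. Call the new information rates $R_b$ and $W_b$. Then $W_b\ge\psi_{\alpha\pi_b}(R_b)$ by the bounded case.

The joint law of the message and the output converges in total variation, so $\liminf R_b\ge R$ by lower semicontinuity of mutual information. Conditioning on the indicator of the event raises $I(\bg;\bu)$ by at most the binary entropy $H(\pi_b)$. Hence $\pi_bNW_b\le NW+H(\pi_b)$, and $\limsup W_b\le W$. Letting $b\to\infty$ finishes the proof.
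\end{IEEEproof}

For general noise, a large mutual information does not by itself imply that good codes exist. However, Theorem~\ref{block} also applies to the noise conditioned on any event. This lets us control the lower tail of the information density, which is what governs capacity \cite{verduhan}.

\begin{theorem}\label{operational}
For $n$ parallel channels with an arbitrary noise process and the power constraint \eqref{power},
\begin{equation}\label{capineq}
n\,\psi_1(\Cf/n)\le\Co\le\Cf.
\end{equation}
Equivalently, \eqref{main} holds. Every rate below $n\psi_1(\Cf/n)$ is achieved without feedback by a random codebook with i.i.d.\ Gaussian entries, in which codewords that violate \eqref{power} are sent as zero.
\end{theorem}

\begin{IEEEproof}
Only the first inequality needs proof, and we may assume that $\Cf>0$. Fix $0<r<\Cf/n$, and take feedback codes of rate at least $nr$ with error probabilities $\varepsilon_K\to0$. Fix $0<t<P$ and
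\begin{equation*}
0<c<c_1<c_2<\psi_{t/P}(r).
\end{equation*}
We show that the rate $nc$ is achievable without feedback. The theorem then follows by letting $t\uparrow P$ and $r\uparrow\Cf/n$.

Let $\bg\sim\mathcal N(0,t\,\Id)$ in $\mathbb{R}^N$, $N=nK$, be independent of $\bz$, and let $q$ be the density of $\bz+\bg$. It is smooth and positive, and $|\log q|$ grows at most quadratically. Thus
\begin{equation*}
f(z)=\E\log q(z+\bg)
\end{equation*}
is finite for every $z$. Let $p$ be the density of the absolutely continuous part of the law of $\bz$, and set $p=+\infty$ on a Lebesgue-null set that carries the singular part. Define
\begin{equation*}
B=\{z:\log p(z)-f(z)\le Nc_2\},\qquad \pi_K=\Pr(\bz\in B).
\end{equation*}

We claim that $\pi_K\to0$. Suppose instead that $\pi_K\ge\delta>0$ along a subsequence. Let $\bz'$ be the noise conditioned on $B$, which has density $p1_B/\pi_K$. Using $q$ as a test density for the output, we have
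\begin{equation}\label{small}
I(\bg;\bg+\bz')\le\E\log\frac{p(\bz')}{\pi_K\,q(\bz'+\bg)}\le Nc_2+\log\frac1\delta.
\end{equation}
Here the middle term is a relative entropy, so its integrand has an integrable negative part and we may average over $\bg$ first. On the other hand, the feedback code still satisfies \eqref{power} on the noise $\bz'$, and its error probability there is at most $\varepsilon_K/\delta$. By Fano's inequality it carries mutual information at least $N(r-o(1))$. Theorem~\ref{block} then gives
\begin{equation*}
I(\bg;\bg+\bz')\ge N\big(\psi_{t/P}(r)-o(1)\big),
\end{equation*}
which contradicts \eqref{small}. This proves the claim.

Next we use the Gaussian Poincar\'e inequality \cite{blm}, which states that $\operatorname{Var}\varphi(\bg)\le t\,\E\|\nabla\varphi(\bg)\|^2$ for smooth $\varphi$. Apply it for each value of $\bz$, and recall that $\nabla\log q(\bz+\bg)=-\E[\bg|\bz+\bg]/t$. The result is
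\begin{equation*}
\E\big[(\log q(\bz+\bg)-f(\bz))^2\big]\le t\,\E\|\nabla\log q(\bz+\bg)\|^2\le N.
\end{equation*}
By Chebyshev's inequality,
\begin{equation}\label{tail}
\Pr\left(\frac{p(\bz)}{q(\bz+\bg)}\le e^{Nc_1}\right)\le\pi_K+\frac1{N(c_2-c_1)^2}\to0.
\end{equation}

Now draw $\lceil e^{Nc}\rceil$ independent copies of $\bg$ as codewords. The decoder looks for a unique codeword $g$ with $p(\by-g)>e^{Nc_1}q(\by)$. By \eqref{tail}, the transmitted codeword passes this test with probability tending to one. Any other codeword is independent of $\by$, which has density $q$, and so passes with probability at most $e^{-Nc_1}\int p\le e^{-Nc_1}$. The error probability averaged over codebooks therefore tends to zero. Sending zero in place of each codeword that violates \eqref{power} adds at most $\Pr(\|\bg\|^2>NP)$ to it, and this tends to zero because $t<P$.
\end{IEEEproof}

\begin{corollary}\label{halfbit}
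For every noise process, under \eqref{power},
\begin{equation*}
\Cf\le\Co+\frac n2\log2
\quad\text{and}\quad
\Cf\le\Co+\sqrt{\frac{n\Co}2}.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
The square root in \eqref{main} is at most $1$ and at most $\sqrt{2\Co/n}$, and $\log(1+x)\le x$.
\end{IEEEproof}

Note that Theorem~\ref{operational} also holds when each channel has its own positive per-codeword power constraint. Rescale the channels so that these constraints are equal. A feedback code then satisfies \eqref{power}, and a white Gaussian codeword of slightly smaller power meets all the individual constraints with probability tending to one.

Note also that for nonergodic noise, \eqref{power} cannot be relaxed to a constraint in the mean in Theorem~\ref{operational}. Let $n=1$, and let the whole noise process be unit-variance white Gaussian with probability $\varepsilon$ and zero otherwise. Then $\Co=\frac12\log(1+\overline P)$, whereas a feedback encoder could spend power $\overline P/(2\varepsilon)$ in the noisy case.

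The free parameter $t$ in Theorem~\ref{block} gives further bounds. One of them involves only the Fisher information of the noise.

\begin{corollary}\label{fisher}
In Theorem~\ref{block}, suppose that $\bz$ has finite variance and a smooth density $p$ with $J(\bz)=\E\|\nabla\log p(\bz)\|^2<\infty$. Then
\begin{equation*}
\frac1NI(\msg;\bx+\bz)\le\arsinh\left(\frac12\sqrt{\frac{PJ(\bz)}N}\right).
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Fisher information does not increase under convolution, so de Bruijn's identity gives $I(\bg;\bg+\bz)\le tJ(\bz)/2$. Also $\psi_\alpha(r)=2\alpha\sinh^2r+o(\alpha)$ as $\alpha\to0$. Divide \eqref{blockineq} by $t$ and let $t\to0$.
\end{IEEEproof}

\begin{example}
Consider parallel ACGN channels whose noise is stationary with a continuous, positive definite spectral density $S(\omega)$. This includes the ARMA noises of \cite{fangzhu}. Here $J(\bz)$ is the trace of the inverse covariance matrix of the block. By Szeg\H o's theorem, $J(\bz)/K$ tends to $\overline J=\frac1{2\pi}\int_{-\pi}^{\pi}\tr S^{-1}(\omega)\,\dd\omega$. Corollary~\ref{fisher} and Fano's inequality give
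\begin{equation*}
\Cf\le n\arsinh\frac{\sqrt{\overline P\,\overline J}}{2n}.
\end{equation*}
For $n$ independent copies of the noise of Section~\ref{kalman} with $\beta=1/a$, and with $\overline P/n$ given by \eqref{Pbeta}, the right side equals $n\log a$. In that case it meets the lower bound of \cite{fangzhu}.
\end{example}

\subsection{Recursive Coding Attains the Bounds}\label{tight}

We first analyze \eqref{recursion} on a finite block. Let $\bw_1,\ldots,\bw_L$ be independent standard Gaussian variables, let $\bw_0=0$, and consider the scalar channel with noise
\begin{equation}\label{MA}
\bz_k=\bw_k-\beta\bw_{k-1},\qquad k=1,\ldots,L.
\end{equation}
Since $\bw_0$ is known, the encoder can recover $\bw_k$ from $\bz_1,\ldots,\bz_k$, even when $\beta>1$. The covariance matrix $\Sigma$ of this noise has determinant $1$. Adding $\beta^2$ to its first diagonal entry gives the Toeplitz matrix $T$ with symbol $S(\omega)=|1-\beta e^{\mathrm i\omega}|^2$.

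\begin{proposition}\label{scheme}
Let $a>1$ and $0\le\beta<a$, and let $P$ be given by \eqref{Pbeta}. The following hold for the noise \eqref{MA}.
\begin{enumerate}
\item If $\bx_1\sim\mathcal N(0,P)$ is independent of the noise and the later inputs follow \eqref{recursion}, then $\E\bx_k^2=P$ for all $k$, and
\begin{equation*}
I(\bx_1;\by_1,\ldots,\by_L)\ge L\log a-\log\big(1+\beta/\sqrt P\big).
\end{equation*}
\item If $\bg\sim\mathcal N(0,t\,\Id)$ is independent of the noise, then $I(\bg;\bg+\bz)/L$ tends to $c(\beta,t)=\frac12\log\mu$ as $L\to\infty$, where $\mu$ is the larger root of
\begin{equation}\label{mu}
\mu^2-(1+\beta^2+t)\mu+\beta^2=0.
\end{equation}
\item For each $\alpha>0$, the choice $\beta=e^{2\psi_\alpha(\log a)}/a$ lies in $(0,a)$ and gives $c(\beta,\alpha P)=\psi_\alpha(\log a)$.
\end{enumerate}
Consequently, \eqref{blockineq} is asymptotically tight at every positive rate and every ratio $t/P$.
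\end{proposition}

\begin{IEEEproof}
1) By \eqref{Pbeta}, the coefficient of $\bw_k$ in \eqref{recursion} has square $P(1-a^{-2})$. So the variance stays equal to $P$, including for the unsent variable $\bx_{L+1}$. Multiply \eqref{recursion} by $a^{-k}$ and sum over $k$ to obtain
\begin{equation*}
\sum_{k=1}^La^{1-k}\bx_k=\frac{\bx_1-a^{-L}\bx_{L+1}}{1-a^{-2}}-\Big(1-\frac\beta a\Big)\sum_{k=1}^La^{1-k}\bw_k.
\end{equation*}
From \eqref{MA},
\begin{equation*}
\sum_{k=1}^La^{1-k}\bz_k=\Big(1-\frac\beta a\Big)\sum_{k=1}^La^{1-k}\bw_k+\beta a^{-L}\bw_L.
\end{equation*}
The sums over $\bw_k$ cancel when the two lines are added. Hence $(1-a^{-2})\sum_ka^{1-k}\by_k$ estimates $\bx_1$ with mean-square error at most $a^{-2L}(\sqrt P+\beta)^2$. Since $\bx_1$ is Gaussian, the bound on mutual information follows.

2) We have $I(\bg;\bg+\bz)=\frac12\log\det(t\,\Id+\Sigma)$. Replacing $\Sigma$ by $T$ changes this by at most $\frac12\log(1+\beta^2/t)$. By Szeg\H o's theorem \cite{gray}, the limit per symbol is $\frac1{4\pi}\int_{-\pi}^{\pi}\log(t+S(\omega))\,\dd\omega$. This equals $\frac12\log\mu$, because $t+S(\omega)=\mu|1-(\beta/\mu)e^{\mathrm i\omega}|^2$ and $\mu>\beta$.

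3) Put $\mu=e^{2\psi_\alpha(\log a)}\in(1,a^2)$ and $\beta=\mu/a$. Definition \eqref{psi} can be rewritten as $\mu-1=\alpha(a^2-1)(1-\mu/a^2)$. Since $\mu/a^2=\beta/a=\beta^2/\mu$, we get
\begin{equation*}
(\mu-1)(1-\beta^2/\mu)=\alpha(a^2-1)(1-\beta/a)^2=\alpha P.
\end{equation*}
This is \eqref{mu} with $t=\alpha P$. The two roots have product $\beta^2$ and $\mu>\beta$, so $\mu$ is the larger one.
\end{IEEEproof}

On the noise \eqref{MA}, an open-loop encoder can do better than a white input by water-filling. To remove this advantage, we scramble the noise with a random sign pattern that the noise itself announces in advance. A closed-loop encoder can read the announcement, and an open-loop encoder cannot.

\begin{theorem}\label{region}
Fix $n\ge1$ and $\overline P>0$, and impose \eqref{power}. For all $0\le r<\infty$ and $\psi_1(r)\le c\le r$, there is a sequence of stationary ergodic noise processes of finite variance along which
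\begin{equation*}
(\Co,\Cf)\to(nc,nr).
\end{equation*}
Hence the closure of the set of finite pairs $(\Co,\Cf)$ is exactly the region \eqref{main}, both over all noises and over stationary ergodic noises.
\end{theorem}

\begin{IEEEproof}
It suffices to treat $r>0$. Put $a=e^r$, and let $P$ depend on $\beta$ through \eqref{Pbeta}. The function $\beta\mapsto c(\beta,P)$ is continuous. It equals $r$ at $\beta=0$, and it takes the value $\psi_1(r)$ by Proposition~\ref{scheme}. So we can fix $\beta\in[0,a)$ with $c(\beta,P)=c$. After scaling the noise, we may assume that $\overline P=nP$.

\emph{The noise.}
Let $L$ be a power of two. Let $\Delta_1,\ldots,\Delta_L$ be the diagonal sign matrices formed from the rows of an $L\times L$ Hadamard matrix. Since its columns are orthogonal, every $L\times L$ matrix $X$ satisfies
\begin{equation}\label{hadamard}
\frac1L\sum_{\theta=1}^L\Delta_\theta X\Delta_\theta=\diag X,
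\end{equation}
where $\diag X$ is the diagonal part of $X$.

A frame consists of one marker slot followed by $L$ data slots. The noise in the marker slot is uniform on $[1,L+1)$, and we call its integer part $\bth$. The noise in the data slots is $\Delta_{\bth}$ times an independent copy of the vector \eqref{MA}. Frames are independent across time and across the $n$ channels, and the channels share their frame boundaries. A uniformly random time offset makes the process stationary and ergodic. Below, the terms $o(1)$, $o(L)$ and $O(\log L)$ refer to $L\to\infty$.

\emph{Achievability.}
The encoder is silent for the first $\lceil\sqrt K\rceil$ steps and in all marker slots of the frames it uses. Markers have mean at least $1$ and data slots have mean $0$. So the receiver identifies the offset from the silent period with probability tending to one, and with feedback the encoder does too.

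With feedback, both terminals read $\bth$ from each marker and undo the signs. In each frame and channel, the encoder takes $\bx_1$ from an outer Gaussian random code and then runs \eqref{recursion}. The channel from $\bx_1$ to the outputs of the frame is memoryless from frame to frame. Averaged over codebooks, the energies of the frames are i.i.d.\ with mean $LP<(L+1)P$. Let the encoder fall silent if it is about to violate \eqref{power}; this happens with vanishing probability. By Proposition~\ref{scheme},
\begin{equation*}
\frac{\Cf}n\ge\frac{Lr-\log(1+\beta/\sqrt P)}{L+1}=r-o(1).
\end{equation*}

Without feedback the encoder does not know the offset, so after the silent period it sends an i.i.d.\ Gaussian codeword of variance $t<P$ in all slots, markers included. The receiver knows the offset and sees a memoryless channel from frame to frame. Not knowing $\bth$ costs at most $\log L$ nats, so the mutual information per frame and channel is at least $\frac12\log\det(t\,\Id+\Sigma)-\log L$. Letting $t\uparrow P$ and using Proposition~\ref{scheme}, we get $\Co/n\ge c-o(1)$.

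\emph{Common part of the two converses.}
Pad the transmission with zero inputs to a whole number of frames, and reveal the offset and all the values $\bth$ to the receiver. By Fano's inequality and \eqref{entropydiff}, it suffices to bound $h(\by)-h(\bz)$, with both entropies conditioned on this information. We fix the offset and average over the values $\bth$. The mean energy per frame and channel is at most $(L+1)P$. A marker slot with input $\bx$ contributes at most $\frac12\log(2\pi e(\E\bx^2+\frac1{12}))$. By concavity, markers contribute $O(\log L)$ per frame and channel on average. It remains to bound the data slots, from which we remove the signs.

\emph{Converse without feedback.}
Let $X$ be the second-moment matrix of the $L$ data inputs in one frame and channel. These inputs are independent of $\bth$. The Gaussian maximum-entropy bound, the concavity of $\log\det$, \eqref{hadamard} and $\Sigma\preceq T$ show that the data slots contribute at most
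\begin{equation*}
\tfrac12\E\log\det(\Delta_{\bth}X\Delta_{\bth}+\Sigma)\le\tfrac12\log\det(\diag X+T).
\end{equation*}
Put $M=P\,\Id+T$ and $\gamma=\frac1{2\pi}\int_{-\pi}^{\pi}(P+S(\omega))^{-1}\dd\omega$. The $k$th diagonal entry of $M^{-1}$ is $\max_v(2v_k-v^{\mathrm T}Mv)$. Extending this maximum to all square-summable two-sided sequences gives $\gamma$, so each diagonal entry is at most $\gamma$. Bounding $\log\det$ by its tangent at $M$, we see that the contribution is at most
\begin{equation*}
\tfrac12\log\det M+\tfrac12\gamma\tr X-\tfrac12P\tr M^{-1}.
\end{equation*}
The average of $\tr X$ is at most $(L+1)P$. By Szeg\H o's theorem, $\frac12\log\det M=Lc+o(L)$ and $\tr M^{-1}=L\gamma+o(L)$. Hence $\Co/n\le c+o(1)$.

\emph{Converse with feedback.}
We use a fixed-point argument of the kind introduced in \cite{kimMA}. In one frame and channel, let $e^{2r_k}$ be the mean-square error of the best linear predictor of $\by_k$ from $\by_1,\ldots,\by_{k-1}$. Data slot $k$ contributes at most $r_k$.

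The variable $\bw_k$ is orthogonal to $\bx_k$, to $\bw_{k-1}$ and to the earlier outputs. Thus $r_k\ge0$, and the prediction error has inner product $1$ with $\bw_k$. It follows that the residual of $\bw_k$ after projection on $\by_1,\ldots,\by_k$ has second moment $1-e^{-2r_k}$. With $r_0=0$ and $P_k=\E\bx_k^2$, the triangle inequality applied to the residual of $\bx_k-\beta\bw_{k-1}$ gives $r_k\le\Gamma(P_k,r_{k-1})$, where
\begin{equation*}
\Gamma(p,s)=\frac12\log\left[1+\left(\sqrt p+\beta\sqrt{1-e^{-2s}}\right)^2\right].
\end{equation*}
The function $\Gamma$ is concave and nondecreasing on $[0,\infty)^2$, because $(\sqrt p+\beta\sqrt{p'})^2$ and $1-e^{-2s}$ have these properties.

Let $\log\overline a$ be the average of $r_k$ over all data slots of all frames and channels. The average of $r_{k-1}$ is no larger, and the average of $P_k$ is at most $(1+1/L)P$. Jensen's inequality gives $\log\overline a\le\Gamma((1+1/L)P,\log\overline a)$, that is,
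\begin{equation*}
\sqrt{\overline a^2-1}\,(1-\beta/\overline a)\le\sqrt{(1+1/L)P}.
\end{equation*}
The left side equals $\sqrt P$ at $\overline a=a$ and increases strictly for $\overline a\ge a$. Therefore $\overline a\le a+o(1)$, uniformly over codes, and $\Cf/n\le r+o(1)$.

The four bounds prove the stated convergence. The last assertion follows from Theorem~\ref{operational} and \eqref{equiv}.
\end{IEEEproof}

\begin{example}
On the upper boundary of the region, the parameters of the recursive code are
\begin{equation*}
\beta=\frac{a^3}{2a^2-1},\qquad P=\frac{(a^2-1)^3}{(2a^2-1)^2},
\end{equation*}
and the limiting capacities per channel are
\begin{equation*}
\frac{\Cf}n=\log a,\qquad\frac{\Co}n=\frac12\log\frac{a^4}{2a^2-1}.
\end{equation*}
The noise filter is minimum-phase, as assumed in \cite{fangzhu}, exactly when $a<(1+\sqrt5)/2$. As $a\to\infty$ the gain tends to half a bit per channel, and as $a\to1$ we have $\Cf\sim\sqrt{n\Co/2}$. So neither constant in Corollary~\ref{halfbit} can be reduced. For a single channel with open-loop capacity $0.01$, $0.5$ or $1$ bit, the boundary value of the feedback capacity is about $0.090$, $0.886$ or $1.450$ bits, respectively.
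\end{example}

\section{Conclusion}

We have found the closure of the set of pairs of open-loop and feedback capacities of parallel additive noise channels under a per-codeword power constraint, with no restriction on the noise. Predicting the noise and reallocating power are together worth at most half a bit per channel over a white Gaussian codebook. At each rate, the largest possible gain is approached by a first-order Kalman filter with an outer code. It remains open to find the corresponding region under other input costs, such as an amplitude constraint, and for channels with several senders.

\end{document}
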